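\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\rc}{{\rm c}}
\newcommand{\rd}{{\rm d}}
\newcommand{\PM}{P_{M^{\perp}}}
\newcommand{\Pone}{P_{1^{\perp}}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1.}}
\begin{document}

\title{A Short Proof that Combining Negative Controls and Replicates Removes Unwanted Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gene expression measurements carry unwanted variation, and the RUV-III method uses replicate assays and negative control genes to remove it. Jiang, Gagnon-Bartsch and Speed proved that the method succeeds asymptotically whenever the fitted dimension of the unwanted variation is at least the true one. We derive their theorem from one deterministic inequality, whose proof takes a few lines and is the same for every such dimension. No expansion of an inverse and no block-matrix algebra is needed. The argument dispenses with two of their assumptions, and gives a rate of convergence that is uniform in the fitted dimension. When the true dimension is known, the original proof tacitly limits the number of assays. We show that some limit is necessary and find the exact one. A data-driven dimension and pseudo-replicates are also treated.
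\end{abstract}

\section{Introduction}

\subsection{Background and earlier work}

Batch effects and other unwanted variation can obscure the biology in a gene expression study. Two kinds of measurement reveal this variation: negative control genes, which do not respond to the biology of interest \citep{gs12}, and differences between replicate assays, from which the biology cancels \citep{jgs16}. RUV-III \citep{m19} uses both, and \citet{m23} adapted it to studies without replicates. For related methods, \citet{w17} give asymptotic theory for the regression coefficients, and \citet{gs21} give a unified account in terms of matrix imputation.

The theory of RUV-III is due to \citet{jgs}, hereafter JGS. Let $k_{0}$ be the true dimension of the unwanted variation and $k$ the fitted one. Their main result is that the relative error of RUV-III tends to zero for $k=k_{0}$ (their Theorem 1) and for $k>k_{0}$, up to the largest possible $k$ (their Theorem 3). For $k=k_{0}$ they expand the estimator around the inverse of a $k\times k$ signal matrix, bound that inverse, and estimate four remainder terms. For $k>k_{0}$ the signal matrix is singular. They then reduce to the first case through the inverse of a partitioned matrix, with separate decompositions for the control genes and the other genes. We know of no other proof. Overestimating the number of factors has also been studied for panel regression by \citet{mw15} and for principal components by \citet{l26}, in both cases with the fitted dimension held fixed.

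Our proof borrows a device from numerical analysis. Fitting basis vectors to some coordinates of a vector, and reading off the others from the fit, is the ``gappy'' reconstruction of \citet{es95}. It is an oblique projection, so its error is controlled by the norm of the projection times the distance from the vector to the span of the basis. This is the argument of Lebesgue's lemma in approximation theory. It is used for discrete empirical interpolation by \citet{cs10}, for CUR factorizations by \citet{se16}, and for noisy samples by \citet{pdg20}. Our observation is that RUV-III is such a reconstruction, and that the extra assumption JGS make for $k>k_{0}$ directly bounds the norm of the projection.

\subsection{Outline of the method and of our contribution}

We keep the notation of JGS. There are $m$ assays of $s$ distinct samples, each assay measuring $n$ genes. The $m\times s$ matrix $M$ has $(i,h)$ entry $1$ if assay $i$ is of sample $h$, and $0$ otherwise. The $m\times n$ data matrix satisfies
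\begin{equation}
Y=1_{m}\mu+MX\beta+\xi,\qquad \xi=W\alpha+\epsilon,\qquad 1_{m}'W=0.\label{model}
\end{equation}
Here $\mu$ is the row of gene means, $X\beta$ is the biology, and $\epsilon$ is noise. The unwanted variation is $W\alpha$, where $W$ is a nonrandom $m\times k_{0}$ matrix and $\alpha$ is a random $k_{0}\times n$ matrix. Any matrix with $n$ columns is split as $A=(A_{\rc}\;A_{\rd})$, the first $n_{\rc}$ columns belonging to the negative controls. For these, $\beta_{\rc}=0$.

Let $\PM$ and $\Pone$ project orthogonally onto the complements of the column spaces of $M$ and $1_{m}$. Since $1_{m}=M1_{s}$, the matrix of replicate residuals is
$$R=\PM Y=\PM\xi.$$
Fix an orthonormal eigenbasis of $RR'$, ordered by decreasing eigenvalue. For $1\leq k\leq m-s$, let $U_{(k)}$ have the first $k$ eigenvectors as its columns, and let ${\cal U}_{k}$ be their span. RUV-III subtracts $\hat{W}_{(k)}\hat{\alpha}_{(k)}$ from $Y$, where
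\begin{equation}
\hat{\alpha}_{(k)}=U_{(k)}'Y,\qquad
\hat{W}_{(k)}=\Pone Y_{\rc}\hat{\alpha}_{(k)\rc}'\{\hat{\alpha}_{(k)\rc}\hat{\alpha}_{(k)\rc}'\}^{-1}.\label{est}
\end{equation}

The idea is as follows. The estimate is obtained from the centered data by an oblique projection that fixes the rows of $\hat{\alpha}_{(k)}$. If $k\geq k_{0}$, the rows of $\alpha$ are nearly combinations of those rows, so they are nearly fixed too. It never matters which $k_{0}$ of the $k$ fitted directions carry the signal.

Section 2 treats known $k$ and states the resulting inequality, Proposition 1. Section 3 treats unknown $k$, and Section 4 pseudo-replicates. Theorems are numbered as their counterparts in JGS, and proofs are in Section 5. The main result needs only the opening paragraph of that section and the proofs of Proposition 1 and Theorems 1 and 3. The outside facts used there are Weyl's inequality, the law of large numbers, and the order of the norm of an i.i.d.\ matrix, all of which JGS also use.

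\section{The case of known $k$}

We write $|x|$ for Euclidean length, $\|A\|$ for the spectral norm, $\|A\|_{F}$ for the Frobenius norm, and $\sigma_{j}(A)$ for the $j$th largest singular value (zero if $j$ exceeds the rank). The phrase ``with probability tending to one'' is shortened to w.p.\,$\to1$.

\stmt{Definition 1} The relative error of RUV-III is
$$q_{k}=\|\hat{W}_{(k)}\hat{\alpha}_{(k)}-W\alpha\|/\|W\alpha\|.$$
Following JGS, we write $\hat{W}_{(k)}\hat{\alpha}_{(k)}\approx W\alpha$ if $q_{k}\to0$ in probability.
\medskip

Let $\lambda_{m}=\lambda_{\min}(W'\PM W)$ and $\lambda_{M}=\|W\|^{2}$, so that $\lambda_{m}\leq\lambda_{M}$. In the following conditions, $k_{0}$ and the two distributions stay fixed as the dimensions grow.
\begin{enumerate}
\item[(I)] $n\to\infty$, $m-s\to\infty$ and $\liminf(n_{\rc}/n)>0$.
\item[(II)] The columns of $\alpha$ are i.i.d., with mean $0$ and positive definite covariance matrix $\Sigma$.
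\item[(III)] The $\epsilon_{ij}$ are i.i.d., with ${\rm E}(\epsilon_{11})=0$ and ${\rm E}(\epsilon_{11}^{4})<\infty$.
\item[(IV)] $\lambda_{m}\to\infty$.
\end{enumerate}
JGS assume in addition that the columns of $\alpha$ have finite fourth moments, and that
\begin{equation}
\lambda_{M}=O(\lambda_{m}).\label{balance}
\end{equation}
Theorems 1 and 3 need neither assumption. Put $r=\{(m+n)/(n\lambda_{m})\}^{1/2}$.

\stmt{Theorem 1} Assume (I)--(IV) and
\begin{equation}
m=o(n\lambda_{m}).\label{size}
\end{equation}
Then the estimator (\ref{est}) with $k=k_{0}$ exists w.p.\,$\to1$, and $q_{k_{0}}=\OP(r)$. In particular, $\hat{W}_{(k_{0})}\hat{\alpha}_{(k_{0})}\approx W\alpha$.
\medskip

Condition (\ref{size}) is not in the statement of JGS. Their proof, however, uses $\|\epsilon\|=\OP(\sqrt{n})$. For nonzero noise this forces $m=O(n)$, since one column of $\epsilon$ already has length of order $\sqrt{m}$. That restriction is natural for expression data, and it implies (\ref{size}). Proposition 2 below shows that our version covers every case in which their statement is true.

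The theorem rests on an inequality that involves no probability. Call $k$ {\it admissible} if $\sigma_{k}(R)>0$ and $u'\xi_{\rc}\neq0$ for every nonzero $u\in{\cal U}_{k}$. The first requirement places ${\cal U}_{k}$ in the range of $\PM$, so that
\begin{equation}
\hat{\alpha}_{(k)}=U_{(k)}'R=U_{(k)}'\xi.\label{ahat}
\end{equation}
The second then says that the inverse in (\ref{est}) exists. For admissible $k$, define
$$\gamma_{k}=\max_{0\neq u\in{\cal U}_{k}}\frac{|u'\xi|}{|u'\xi_{\rc}|}\geq1.$$
Define also the signal level $\tau=\{\lambda_{m}\lambda_{\min}(\alpha\alpha')\}^{1/2}$ and the noise-to-signal ratio $\eta=\|\epsilon\|/\tau$.

\stmt{Proposition 1} For any matrices satisfying (\ref{model}) with $\beta_{\rc}=0$ and $\tau>0$, and any admissible $k\geq k_{0}$,
$$q_{k}\leq5\gamma_{k}\eta.$$

Standard results give $\eta=\OP(r)$, so it only remains to bound $\gamma_{k}$. The next result concerns the need for (\ref{size}), and is not used in any other proof.

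\stmt{Proposition 2} Assume (I)--(IV), (\ref{balance}) and ${\rm var}(\epsilon_{11})>0$. If (\ref{size}) fails, there are a constant $c>0$ and a subsequence along which, w.p.\,$\to1$, $q_{k}\geq c$ for every $k$ for which (\ref{est}) exists.
\medskip

For example, take $k_{0}=1$, $n_{\rc}=n$, standard normal $\alpha$ and $\epsilon$, and $s=n^{2}$ samples assayed twice each. Give $W$ the entries $(2n)^{-1/2}$ and $-(2n)^{-1/2}$ in each pair. Then $\lambda_{m}=\lambda_{M}=n$ and all the conditions stated by JGS hold, but $m=2n\lambda_{m}$. In the remaining case, ${\rm var}(\epsilon_{11})=0$, we have $\eta=0$, and the proof of Theorem 1 gives $q_{k_{0}}=0$ w.p.\,$\to1$ without (\ref{size}).

\section{The case of unknown $k$}

\subsection{$k<k_{0}$}

Given a bound $K$ with $k_{0}\leq K\leq m-s$, possibly growing, JGS consider a maximizer $\hat{k}$ of $\|\hat{W}_{(k)}\hat{\alpha}_{(k)}\|_{F}$ over $1\leq k\leq K$. The following gap keeps $\hat{k}$ from being too small.

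\stmt{Theorem 2} Assume (I)--(IV), (\ref{balance}) and (\ref{size}), and fix $0<\delta<1$. Then, w.p.\,$\to1$, every $1\leq k<k_{0}$ satisfies
$$\|\hat{W}_{(k_{0})}\hat{\alpha}_{(k_{0})}\|_{F}^{2}-\|\hat{W}_{(k)}\hat{\alpha}_{(k)}\|_{F}^{2}\geq\delta\lambda_{\min}(\Sigma)\lambda_{m}n.$$
Consequently ${\rm P}(\hat{k}\geq k_{0})\to1$.

\subsection{$k\geq k_{0}$}

Here JGS add the assumption
\begin{equation}
\kappa=\|(\xi_{\rc}\xi_{\rc}')^{-1/2}\xi_{\rd}\xi_{\rd}'(\xi_{\rc}\xi_{\rc}')^{-1/2}\|=\OP(1).\label{kappa}
\end{equation}
It presupposes that the $m\times m$ matrix $\xi_{\rc}\xi_{\rc}'$ is invertible w.p.\,$\to1$. Hence eventually $m\leq n_{\rc}\leq n$, and (\ref{size}) need not be assumed.

\stmt{Theorem 3} Assume (I)--(IV) and (\ref{kappa}). Then, w.p.\,$\to1$, the estimator (\ref{est}) exists for all $k\leq m-s$, and
$$\max_{k_{0}\leq k\leq m-s}q_{k}=\OP(\lambda_{m}^{-1/2}).$$
Thus $\hat{W}_{(k)}\hat{\alpha}_{(k)}\approx W\alpha$ for any sequence of choices of $k$, random or not, with $k_{0}\leq k\leq m-s$ w.p.\,$\to1$.
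\medskip

This contains Theorem 3 and Corollary 2 of JGS, which concern a fixed $k>k_{0}$, a nonrandom sequence $k\to\infty$, and $k=m-s$. Because the bound is uniform, it also applies to $\hat{k}$, however fast $K$ grows.

\stmt{Theorem 4} Assume (I)--(IV), (\ref{balance}) and (\ref{kappa}). Then $q_{\hat{k}}=\OP(\lambda_{m}^{-1/2})$.

\stmt{Note} When $\lambda_{m}$ is of order $m$, the rate in Theorem 3 is $m^{-1/2}$. This is the rate JGS observed in their simulations with $n_{\rc}/n$ fixed, for both correct and overestimated $k$.

\section{Extension to pseudo-replicates}

In the approach of \citet{m23}, averages of some of the $m_{0}$ original assays are appended to the data, and averages sharing the same biology are declared to be replicates. In the formulation of JGS, the enlarged data follow (\ref{model}) with an enlarged $M$ and
$$W=\binom{A_{\rm a}}{I_{m_{0}}}W_{0},\qquad\epsilon=\binom{A_{\rm a}}{I_{m_{0}}}\epsilon_{0}.$$
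Here $W_{0}$ and $\epsilon_{0}$ belong to the original assays, and each row of the nonrandom matrix $A_{\rm a}$ holds the weights of one average. If $1_{m}'W\neq0$, we center $W$ and absorb the difference in $1_{m}\mu$. This changes neither $\lambda_{m}$ nor $u'\xi$ for $u$ in the range of $\PM$.

\stmt{Theorem 5} Assume (I), (II), (IV) and (\ref{size}) for the enlarged data, and (III) for $\epsilon_{0}$. Suppose that each original assay enters at most $b$ averages, with $b$ fixed. Then the conclusion of Theorem 1 holds. If also (\ref{kappa}) holds with $\xi$ restricted to the rows in replicate or pseudo-replicate sets, then $\max_{k_{0}\leq k\leq m-s}q_{k}=\OP(r)$. If (\ref{balance}) holds as well, then so does the conclusion of Theorem 2, and $q_{\hat{k}}=\OP(r)$.
\medskip

As before, (\ref{size}) replaces the bound $\|\epsilon_{0}\|=\OP(\sqrt{n})$ used by JGS. We do not need their bound on the number of assays in each average. For the last assertion we ask more than they do, since they impose (\ref{balance}) only on the replicated rows of $W$.

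\section{Appendix: Proofs}

Weyl's inequality states that $|\sigma_{j}(A)-\sigma_{j}(B)|\leq\|A-B\|$ for matrices of the same size \citep[sec.~7.3]{hj13}. We apply it to $R$ and its noiseless version $S=\PM W\alpha$:
\begin{equation}
|\sigma_{j}(R)-\sigma_{j}(S)|\leq\|R-S\|\leq\|\epsilon\|.\label{weyl}
\end{equation}
For a matrix with independent mean-zero entries, \citet{l05} proved that, with a universal constant $C$,
$${\rm E}\|\epsilon\|\leq C\Big\{\max_{i}\Big(\sum_{j}{\rm E}\epsilon_{ij}^{2}\Big)^{1/2}+\max_{j}\Big(\sum_{i}{\rm E}\epsilon_{ij}^{2}\Big)^{1/2}+\Big(\sum_{i,j}{\rm E}\epsilon_{ij}^{4}\Big)^{1/4}\Big\}.$$
Under (III) the right side is $O(\sqrt{m+n})$. Under (I) and (II), the law of large numbers shows that $\alpha\alpha'/n$ and $\alpha_{\rc}\alpha_{\rc}'/n_{\rc}$ tend to $\Sigma$ in probability. So, under (I)--(IV), $\tau>0$ w.p.\,$\to1$ and
\begin{equation}
\eta=\OP(r).\label{eta}
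\end{equation}

\subsubsection*{Proof of Proposition 1}

We drop the index $k$. Let $T=\hat{\alpha}_{\rc}'(\hat{\alpha}_{\rc}\hat{\alpha}_{\rc}')^{-1}\hat{\alpha}$, which is the matrix $(P\;Q)$ of JGS. Let $\Pi$ be the $n\times n$ matrix formed by putting zero rows below $T$, so that $A\Pi=A_{\rc}T$ for any $A$ with $n$ columns. Then
\begin{equation}
\hat{\alpha}\Pi=\hat{\alpha},\qquad\hat{W}\hat{\alpha}=(W\alpha+\Pone\epsilon)\Pi,\qquad\|\Pi\|\leq\gamma.\label{three}
\end{equation}
The first identity is immediate, and the second holds because $\Pone Y_{\rc}=W\alpha_{\rc}+\Pone\epsilon_{\rc}$. For the inequality, note that by (\ref{ahat}) any row vector $x'T$ equals $u'\xi$ for some $u\in{\cal U}$, and that $T_{\rc}$ is an orthogonal projection. Hence $|x'T|\leq\gamma|x'T_{\rc}|\leq\gamma|x|$.

Since $S$ has rank at most $k_{0}\leq k$, (\ref{ahat}) and (\ref{weyl}) give $\|R-U\hat{\alpha}\|=\sigma_{k+1}(R)\leq\|\epsilon\|$, and so $\|S-U\hat{\alpha}\|\leq2\|\epsilon\|$. Using the definition of $\lambda_{m}$ and then (\ref{three}), we get
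$$\sqrt{\lambda_{m}}\,\|\alpha(I-\Pi)\|\leq\|S(I-\Pi)\|=\|(S-U\hat{\alpha})(I-\Pi)\|\leq2\|\epsilon\|(1+\gamma)\leq4\gamma\|\epsilon\|.$$
By (\ref{three}) again, and since $\sqrt{\lambda_{m}}\leq\|W\|$,
$$\|\hat{W}\hat{\alpha}-W\alpha\|=\|\Pone\epsilon\Pi-W\alpha(I-\Pi)\|\leq\gamma\|\epsilon\|+\frac{4\gamma\|\epsilon\|\,\|W\|}{\sqrt{\lambda_{m}}}\leq\frac{5\gamma\|\epsilon\|\,\|W\|}{\sqrt{\lambda_{m}}}.$$
Now divide by $\|W\alpha\|\geq\|W\|\{\lambda_{\min}(\alpha\alpha')\}^{1/2}$. \hfill$\square$

\subsubsection*{Proof of Theorem 1}

Let $a=\max_{v\neq0}|v'\alpha|/|v'\alpha_{\rc}|$. The law of large numbers gives $a^{2}=(n/n_{\rc})\{1+\oP(1)\}=\OP(1)$, while $\eta=\oP(1)$ by (IV), (\ref{size}) and (\ref{eta}). We may therefore work on the event $(2+a)\eta<1$.

As $S'S\geq\lambda_{m}\alpha'\alpha$, we have $\sigma_{k_{0}}(S)\geq\tau$, and (\ref{weyl}) gives $\sigma_{k_{0}}(R)\geq\tau(1-\eta)>0$. So a unit vector $u\in{\cal U}_{k_{0}}$ has $|u'\xi|=|u'R|\geq\tau(1-\eta)$. By the triangle inequality and $\|\epsilon\|=\eta\tau$,
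$$|u'\xi|\leq a|u'W\alpha_{\rc}|+\|\epsilon\|\leq a|u'\xi_{\rc}|+(1+a)\|\epsilon\|\leq a|u'\xi_{\rc}|+\frac{(1+a)\eta}{1-\eta}|u'\xi|.$$
The last coefficient is less than $1$. Hence $u'\xi_{\rc}\neq0$, so $k_{0}$ is admissible, and
\begin{equation}
\gamma_{k_{0}}\leq\frac{a}{1-(2+a)\eta}=(n/n_{\rc})^{1/2}\{1+\oP(1)\}.\label{gamma0}
\end{equation}
Proposition 1 and (\ref{eta}) give $q_{k_{0}}=\OP(r)$. \hfill$\square$

\subsubsection*{Proof of Proposition 2}

Pass to a subsequence on which $n\lambda_{m}=O(m)$. There $n/m\to0$ by (IV). Also, by (\ref{balance}), $\|W\alpha\|^{2}\leq\lambda_{M}\|\alpha\|^{2}\leq C_{1}m$ w.p.\,$\to1$, for some constant $C_{1}$.

If (\ref{est}) exists, take a unit vector $x$ in the column space of $\hat{\alpha}_{(k)\rc}'$. Then $\hat{W}_{(k)}\hat{\alpha}_{(k)\rc}x=\Pone Y_{\rc}x=W\alpha_{\rc}x+\Pone\epsilon_{\rc}x$, so
$$\|\hat{W}_{(k)}\hat{\alpha}_{(k)}-W\alpha\|\geq|\Pone\epsilon_{\rc}x|\geq\sigma_{n_{\rc}}(\epsilon_{\rc})-m^{-1/2}|1_{m}'\epsilon_{\rc}|.$$
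The right side does not depend on $k$. Its last term has mean square $n_{\rc}{\rm var}(\epsilon_{11})=o(m)$. For its first term we use a special case of Theorem 1 of \citet{t16}: if an $m\times n_{\rc}$ matrix has i.i.d.\ entries with a fixed nondegenerate law, there are $c_{1},c_{2}>0$ such that its smallest singular value exceeds $c_{1}\sqrt{m}$ with probability at least $1-e^{-c_{2}m}$, for all large $m\geq2n_{\rc}$. The result follows with $c=c_{1}/(2\sqrt{C_{1}})$. \hfill$\square$

\subsubsection*{Proof of Theorem 2}

Let $t={\rm tr}(W\Sigma W')$, which is $O(\lambda_{m})$ by (\ref{balance}). The law of large numbers gives $\|W\alpha\|_{F}^{2}=nt+\oP(n\lambda_{m})$ and $\|W\alpha_{\rc}\|_{F}^{2}=n_{\rc}t+\oP(n\lambda_{m})$. The matrix $\hat{W}_{(k_{0})}\hat{\alpha}_{(k_{0})}-W\alpha$ has rank at most $2k_{0}$, so by Theorem 1 its squared Frobenius norm is $\oP(n\lambda_{m})$. Therefore
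\begin{equation}
\|\hat{W}_{(k_{0})}\hat{\alpha}_{(k_{0})}\|_{F}^{2}=nt+\oP(n\lambda_{m}).\label{full}
\end{equation}

Let $k<k_{0}$. If $k_{0}$ is admissible then so is $k$, and $\gamma_{k}\leq\gamma_{k_{0}}$. With $T$ as above, $T_{\rc}$ is an orthogonal projection of rank $k$. Applying the definition of $\gamma_{k}$ to each row of the estimate gives
$$\|\hat{W}_{(k)}\hat{\alpha}_{(k)}\|_{F}\leq\gamma_{k}\|\Pone Y_{\rc}T_{\rc}\|_{F}\leq\gamma_{k_{0}}\big(\|W\alpha_{\rc}T_{\rc}\|_{F}+\sqrt{k}\,\|\epsilon\|\big).$$
The column space of $\alpha_{\rc}'$ has dimension $k_{0}>k$ w.p.\,$\to1$, and then contains a unit vector $x$ with $T_{\rc}x=0$. Since $T_{\rc}+xx'$ is an orthogonal projection,
$$\|W\alpha_{\rc}T_{\rc}\|_{F}^{2}\leq\|W\alpha_{\rc}\|_{F}^{2}-|W\alpha_{\rc}x|^{2}\leq\|W\alpha_{\rc}\|_{F}^{2}-\lambda_{m}\lambda_{\min}(\alpha_{\rc}\alpha_{\rc}').$$
With (\ref{gamma0}) and $\|\epsilon\|^{2}=\oP(n\lambda_{m})$, the last two displays yield
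$$\|\hat{W}_{(k)}\hat{\alpha}_{(k)}\|_{F}^{2}\leq nt-n\lambda_{m}\lambda_{\min}(\Sigma)+\oP(n\lambda_{m}).$$
Subtract this from (\ref{full}) for each of the finitely many $k<k_{0}$. \hfill$\square$

\subsubsection*{Proof of Theorems 3 and 4}

Work on the event that $\xi_{\rc}\xi_{\rc}'$ is invertible. The definition of $\kappa$ gives $\xi_{\rd}\xi_{\rd}'\leq\kappa\xi_{\rc}\xi_{\rc}'$. Thus every nonzero $u$ in the range of $\PM$ satisfies
\begin{equation}
0<|u'\xi_{\rc}|^{2}\leq|u'\xi|^{2}\leq(1+\kappa)|u'\xi_{\rc}|^{2}.\label{dom}
\end{equation}
As $u'R=u'\xi$ for such $u$, the rank of $R$ is $m-s$. So every $k\leq m-s$ is admissible, with $\gamma_{k}^{2}\leq1+\kappa$. By Proposition 1 and (\ref{eta}),
$$\max_{k_{0}\leq k\leq m-s}q_{k}\leq5\eta\sqrt{1+\kappa}=\OP(r).$$
Since $m\leq n$, we have $r\leq(2/\lambda_{m})^{1/2}$, which proves Theorem 3. Under (\ref{balance}), Theorem 2 gives $k_{0}\leq\hat{k}\leq m-s$ w.p.\,$\to1$, which proves Theorem 4. \hfill$\square$

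\subsubsection*{Proof of Theorem 5}

The entries $a_{gi}$ of $A_{\rm a}$ are nonnegative, with row sums $1$ and column sums at most $b$. By Jensen's inequality, $|A_{\rm a}v|^{2}\leq\sum_{g,i}a_{gi}v_{i}^{2}\leq b|v|^{2}$. Hence $\|\epsilon\|\leq\sqrt{1+b}\,\|\epsilon_{0}\|$, and (\ref{eta}) still holds. The proofs of Theorems 1--4 use (III) only through (\ref{eta}). A vector in the range of $\PM$ vanishes on the unreplicated rows, so the restricted form of (\ref{kappa}) still gives (\ref{dom}). Those proofs therefore apply, except that $r$ is no longer replaced by $\lambda_{m}^{-1/2}$ in the last step. \hfill$\square$

\end{document}
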